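# A SHORT PROOF OF FINITE TERMINATION FOR COLUMN-AND-CONSTRAINT GENERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lefebvre (2026) that column-and-constraint generation for two-stage robust optimization stops after finitely many iterations for every positive tolerance. All decisions and scenarios range over compact sets, and the objective is bounded above. The objective is lower semicontinuous and the recourse map is outer semicontinuous whenever either the first-stage decision or the scenario is held fixed. The separation value function is upper semicontinuous, and it is nonpositive whenever the master point already satisfies the scenario. These hypotheses follow from those of the original theorem. The proof consists of one closedness lemma and one use of the finite intersection property. If the separation value function is also lower semicontinuous in the master variables, the convergence theorem for zero tolerance follows from a single chain of inequalities.

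*Key words and phrases.* Column-and-constraint generation, Two-stage robust optimization, Finite termination, Finite intersection property.

## 1. INTRODUCTION

In two-stage robust optimization, a decision $x$ is fixed first, an adversary then selects a scenario $u$, and a recourse decision $y$ is taken in response. The resulting problem is

$$\inf_{x\in X}\ \sup_{u\in U}\ \inf_{y\in Y(x,u)} f(x,y,u), \tag{1}$$

where $X\subseteq\mathbb R^{n_x}$, $U\subseteq\mathbb R^{n_u}$, the possibly empty sets $Y(x,u)$ lie in a common set $\bar Y\subseteq\mathbb R^{n_y}$, and $f$ is real-valued.

The column-and-constraint generation (CCG) algorithm of Zeng and Zhao (2013) replaces $U$ by a finite list of scenarios. It solves this master problem, looks for a scenario that the solution handles badly, and appends that scenario to the list. The same scheme is classical in semi-infinite programming, where it goes back to Blankenship and Falk (1976). Short convergence proofs are known there for jointly continuous constraints; see Harwood et al. (2019, Lemma 2) and, for convex problems, Schmid and Poursanidis (2021, Lemma 3.4). Under a Lipschitz condition, Mutapcic and Boyd (2009) obtain termination from a packing argument.

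Lefebvre (2026, Theorem 2) proved finite termination of CCG under semicontinuity hypotheses alone. The arguments just mentioned do not apply in this setting, because the constraints need not be preserved when $x$ and $u$ pass to a limit together; see Example 1. His proof is the only one we know at this level of generality. It first establishes attainment, lower semicontinuity, and closedness of the domain for the second-stage value function in each of its two arguments. It then takes an iterated limit along a convergent subsequence of the iterates. His result for zero tolerance also invokes Berge's maximum theorem.

We show that termination can be proved without value functions and without any limit of the iterates. The idea is to restrict attention to the closure $W$ of the scenarios that the run itself generates. A point that is feasible for every master problem satisfies all scenarios in $W$. By compactness, the whole feasible set of some master problem then satisfies them up to the tolerance, and the run cannot continue past that problem. This note contains the following.

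- (i) We prove well-posedness and finite termination under a subset of Lefebvre's hypotheses (Proposition 1 and Theorem 1).
- (ii) We deduce his results for zero tolerance, with joint continuity of the separation value function weakened to upper semicontinuity together with lower semicontinuity in the master variables (Theorem 2 and Corollary 1).
- (iii) We show that none of the three semicontinuity hypotheses used in the termination proof can be deleted (Example 2).

The framework, and the insight that closedness in each argument separately is enough, are due to Lefebvre. The closure of the set of generated points appears in the analysis of the double oracle algorithm for continuous games by Adam et al. (2021, Theorem 3.1). Our use of nested compact sets follows the textbook proof of Dini's theorem. The contribution here is the short proof that these ideas give when combined.

## 2. PRELIMINARIES

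We use two elementary facts. First, an extended-real-valued lower (upper) semicontinuous function attains its infimum (supremum) on a non-empty compact set. Second, if a decreasing sequence of compact sets has empty intersection, then its members are eventually empty. Semicontinuity is always understood relative to the stated sets. A set-valued map $\Gamma$ is outer semicontinuous if $s_k\to s$, $y_k\to y$, and $y_k\in\Gamma(s_k)$ imply $y\in\Gamma(s)$.

**Standing Assumption.** *$X$, $U$, and $\bar Y$ are compact and non-empty.*

Problem (1) is called feasible if some $x\in X$ has $Y(x,u)\neq\emptyset$ for all $u\in U$. We write $z=(x_0,x)\in\mathbb R\times X$ for a first-stage decision $x$ together with a cost estimate $x_0$.

**Definition 1 (Covering).** *The point $z=(x_0,x)$ covers $u\in U$ if there is $y\in Y(x,u)$ with $f(x,y,u)\le x_0$. Such a $y$ is a witness. The point $z$ covers a subset of $U$ if it covers each of its elements.*

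The algorithm measures the failure of $z$ to cover $u$ by a given *separation value function* $\Phi:(\mathbb R\times X)\times U\to\mathbb R\cup\{\pm\infty\}$. Our hypotheses on the data and on $\Phi$ are as follows.

**A2.1.**

- i. *For each $u\in U$, $f(\cdot,\cdot,u)$ is lower semicontinuous on $X\times\bar Y$, and $Y(\cdot,u)$ is outer semicontinuous on $X$.*
- ii. *For each $x\in X$, $f(x,\cdot,\cdot)$ is lower semicontinuous on $\bar Y\times U$, and $Y(x,\cdot)$ is outer semicontinuous on $U$.*
- iii. *There is $M\in\mathbb R$ with $f\le M$ on $X\times\bar Y\times U$.*

**A2.2.**

- i. *$\Phi$ is upper semicontinuous.*
- ii. *If $z$ covers $u$, then $\Phi(z,u)\le0$.*

**Remark 1.** These conditions follow from the hypotheses of Lefebvre (2026, Theorem 2), as the table shows.

| Here | A2.1.i | A2.1.ii | A2.1.iii | A2.2.i | A2.2.ii |
|---|---|---|---|---|---|
| Lefebvre | A3.1.ii, iv | A5.1.i, ii | A5.1.iii | A5.1.iv | A5.1.v |

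For the last column, A5.1.v requires $\Phi(z,u)\le0$ whenever $\inf_{y\in Y(x,u)}f(x,y,u)\le x_0$, and this inequality holds if $z$ covers $u$. We do not need his A3.1.iii (upper semicontinuity of $f(x,\cdot,\cdot)$) or his A4.1.i ($\Phi>-\infty$).

Our only lemma is a case of the standard fact that projection along a compact factor preserves closedness. It takes the place of Proposition 1.ii and Lemma 2 in Lefebvre (2026).

**Lemma 1.** *Let A2.1 hold. The points that cover a given scenario form a closed set, and so do the scenarios covered by a given point.*

*Proof.* Let $z_k=(x_{0,k},x_k)$ cover $u_k$ with witness $y_k$, and let $(z_k,u_k)\to(z,u)$, where either $(u_k)$ or $(z_k)$ is constant. Since $\bar Y$ is compact, we may assume that $y_k\to y\in\bar Y$. By A2.1.i in the first case and A2.1.ii in the second, we have $y\in Y(x,u)$ and $f(x,y,u)\le\liminf_k f(x_k,y_k,u_k)\le x_0$. Hence $z$ covers $u$. $\square$

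## 3. THE CCG ALGORITHM AND ITS WELL-POSEDNESS

For a non-empty finite set $U^t\subseteq U$, the master problem is

$$\min_{z=(x_0,x)\in\mathbb R\times X}\ x_0\quad\text{s.t.}\quad z\text{ covers }U^t. \tag{2}$$

Listing one witness per scenario among the variables turns (2) into the usual CCG master problem.

**Algorithm 1 (CCG).** Given a non-empty finite set $U^1\subseteq U$ and a tolerance $\varepsilon\ge0$, repeat the following for $t=1,2,\dots$

1. If (2) is infeasible, stop and report that (1) is infeasible. Otherwise, let $z^t=(x_0^t,x^t)$ be any solution of (2).
2. Let $u^t$ be any maximizer of $\Phi(z^t,\cdot)$ over $U$, and put $v^t:=\Phi(z^t,u^t)$.
3. If $v^t\le\varepsilon$, stop and return $z^t$. Otherwise, put $U^{t+1}:=U^t\cup\{u^t\}$.

The analysis rests on the decreasing sequence of sets

$$C_t:=\{z\in\mathbb R\times X:\ x_0\le M,\ z\text{ covers }U^t\}.$$

**Proposition 1 (Well-posedness).** *Let A2.1 and A2.2 hold. Each $C_t$ is compact. If $C_t=\emptyset$, then (1) and (2) are infeasible. Otherwise, $z^t$ and $u^t$ exist, and $z^t\in C_t$.*

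*Proof.* The set $C_t$ is closed by Lemma 1. It is bounded because its points satisfy $\min_{X\times\bar Y}f(\cdot,\cdot,u)\le x_0\le M$ for any $u\in U^t$. Since $f\le M$, lowering $x_0$ to $\min\{x_0,M\}$ preserves covering. Thus (2) amounts to minimizing $x_0$ over the compact set $C_t$. The maximizer $u^t$ exists by A2.2.i. Finally, if $x$ is feasible for (1), then $(M,x)\in C_t$. $\square$

## 4. CONVERGENCE AND FINITE TERMINATION

We can now prove the main result. By Remark 1, it contains Theorem 2 of Lefebvre (2026).

**Theorem 1 (Finite termination).** *Let A2.1 and A2.2 hold. If Algorithm 1 does not terminate, then $\varepsilon=0$ and $v^t\to0$. In particular, for every $\varepsilon>0$, it stops after finitely many iterations, and it either correctly reports that (1) is infeasible or returns a point $z^t$ with*

$$\max_{u\in U}\Phi(z^t,u)\le\varepsilon.$$

*Proof.* Consider an infinite run, let $W\subseteq U$ be the closure of $\bigcup_tU^t$, and fix $\eta>0$. The sets

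$$K_t:=\{(z,u)\in C_t\times W:\ \Phi(z,u)\ge\eta\}$$

decrease, and they are compact by A2.2.i. A point $z$ that lies in every $C_t$ covers $\bigcup_tU^t$. By Lemma 1 it covers $W$, so $\Phi(z,\cdot)\le0$ on $W$ by A2.2.ii. Therefore $\bigcap_tK_t=\emptyset$, and $K_t$ is empty for all large $t$. Since $(z^t,u^t)\in C_t\times W$, this gives $v^t<\eta$ for all large $t$. As $\eta>0$ is arbitrary and $v^t>\varepsilon\ge0$ for all $t$, we conclude that $\varepsilon=0$ and $v^t\to0$.

The description of the output follows from Proposition 1 and the stopping test. $\square$

Because Theorem 1 also gives $v^t\to0$, the case of zero tolerance needs only the limiting step familiar from semi-infinite programming. The next statement contains Theorem 4 of Lefebvre (2026), which assumes that $\Phi$ is finite and jointly continuous.

**Theorem 2.** *Let A2.1 and A2.2 hold, let $\Phi(\cdot,u)$ be lower semicontinuous for each $u\in U$, and let $\varepsilon=0$. In an infinite run, every accumulation point $(z^*,u^*)$ of $(z^t,u^t)$ satisfies*

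$$\max_{u\in U}\Phi(z^*,u)=\Phi(z^*,u^*)=0.$$

*Proof.* Take limits along a subsequence that converges to $(z^*,u^*)$. For every $u\in U$,

$$\Phi(z^*,u)\le\liminf\Phi(z^t,u)\le\lim\Phi(z^t,u^t)=0\le\Phi(z^*,u^*).$$

The four relations follow, in order, from lower semicontinuity, the choice of $u^t$, Theorem 1, and A2.2.i. Taking $u=u^*$ shows that $\Phi(z^*,u^*)=0$. $\square$

If $\Phi$ certifies covering, we obtain solutions of (1), as in Corollary 3 of Lefebvre (2026).

**Corollary 1.** *In the setting of Theorem 2, suppose also that $z$ covers $U$ whenever $\max_{u\in U}\Phi(z,u)\le0$. Then Algorithm 1 correctly reports infeasibility, or returns a point $z^t$ such that $x^t$ solves (1), or runs forever. In the last case, $x^*$ solves (1) for every accumulation point $(x_0^*,x^*,u^*)$ of the iterates.*

*Proof.* Let $\xi(x):=\sup_{u\in U}\inf_{y\in Y(x,u)}f(x,y,u)$. Let $(x_0^*,x^*)$ be the returned point or the $z$-component of an accumulation point. By the stopping test or by Theorem 2, it covers $U$, so $\xi(x^*)\le x_0^*$. If $x\in X$ and $r>\xi(x)$, then $(r,x)$ covers $U$. Hence $x_0^t\le r$ for all $t$, and so $x_0^*\le r$. It follows that $\xi(x^*)\le x_0^*\le\inf_X\xi$. $\square$

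### 4.1. A Note on the Assumptions

The proofs are complete, and we close with two examples about the hypotheses. In both, $Y(x,u)=\bar Y=\{0\}$. We omit $y$ from the notation and take $\Phi(z,u)=f(x,u)-x_0$.

The first example shows why the classical arguments for continuous constraints do not prove Theorem 1.

**Example 1.** Let $X=U=[0,1]$, and let $f(x,u)=-2|xu|/(x^2+u^2)$ with $f(0,0)=0$. This function is nonpositive, continuous in each variable separately, and jointly upper semicontinuous. Thus A2.1 and A2.2 hold, as do the hypotheses of Lefebvre (2026, Theorem 2). The point $(-1,1/k)$ covers $1/k$ for every $k\ge1$, but $(-1,0)$ does not cover $0$. So covering is not preserved under joint limits. Moreover, Theorem 2 applies here although $\Phi$ is discontinuous.

The proof of Theorem 1 uses three closedness properties: of the sets $C_t$, of the set of scenarios covered by a point, and of $\{\Phi\ge\eta\}$. They come from A2.1.i, A2.1.ii, and A2.2.i, respectively. The theorem fails if any one of these hypotheses is deleted.

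**Example 2.** Let $X=U=\{0\}\cup\{1/k:k\ge1\}$ and $\Delta=\{(1/k,1/k):k\ge1\}$. Let $f$ equal $1$ on a set $D\subseteq X\times U$ and $0$ elsewhere. Each of the following choices satisfies all parts of A2.1 and A2.2 except the one named.

- $D=\Delta\cup(\{0\}\times U)$ violates A2.1.i.
- $D=\Delta\cup(X\times\{0\})$ violates A2.1.ii.
- $D=\Delta$ violates A2.2.i.

To check this, note that the first two sets are closed and the third is not. Also, every section of $f$ is continuous, except for those in $x$ under the first choice and $f(0,\cdot)$ under the second.

In all three cases, start from $U^1=\{1\}$. The choices $z^t=(0,1/(t+1))$ and $u^t=1/(t+1)$ are optimal for every $t$ and give $v^t=1$. This run never stops if $\varepsilon<1$.

## 5. CONCLUSION

Under A2.1 and A2.2, finite termination of CCG follows from the finite intersection property, applied to the master feasible sets and the closure of the generated scenarios. With lower semicontinuity of $\Phi$ in the master variables, the same argument describes the accumulation points at zero tolerance. Like the original proof, ours gives no bound on the number of iterations. For such bounds under Hölder continuity, or for polytopes with quasi-convex separation, we refer to Lefebvre (2026, Theorems 3 and 5).
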